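\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}[2]{\mathbb{Z}_{#1,#2}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ah}{\hat A}
\newcommand{\Wh}{\hat W}
\newcommand{\Qh}{\hat Q}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\begin{document}

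\begin{center}
{\LARGE The Range of the Parallel Riccati Reduction and the\\[1mm]
Shortest Equivalent Horizon in Model Predictive Control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}
Parallel Riccati algorithms for Model Predictive Control (MPC) cut the horizon into batches and replace each batch by three matrices: a transition matrix, a Gramian and a cost-to-go. In this paper it is determined which triples a given plant can produce when the weights are arbitrary. For time-varying plants and every horizon, the answer is a family of rank inequalities, and an algorithm is given that either finds weights for a triple or shows that none exist. It follows that, for a controllable time-invariant plant with controllability index $\mu$, an arbitrarily long batch can be replaced exactly by $2\mu$ stages of the same plant. The least horizon with this property is $2\mu-1$ or $2\mu$, and the controllability indices decide which. The attainable closed-loop transition matrices, and the number of real parameters that a batch must pass to its parent, are also determined exactly.

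\vspace{3mm}
\noindent\textbf{Keywords}
Model Predictive Control, Riccati factorization, Parallel Computation, Inverse Optimal Control, Controllability Indices

\section{Introduction}
Most of the effort in Model Predictive Control (MPC) goes into equality constrained linear-quadratic problems, which define the search directions of interior-point and active-set methods. These problems can be solved in parallel because a batch of consecutive stages acts on the rest of the problem only through a small amount of data. In~\cite{NA} Nielsen and Axehill compute these data with a Riccati factorization. The result is a triple $(\Ah,\Wh,\Qh)$ of $n\times n$ matrices, where $n$ is the state dimension. The triple defines one stage of a new MPC problem, and repeating the reduction gives a tree of logarithmic depth. Related eliminations are used in the associative scan of~\cite{SG}, in the solver of~\cite{PP} and for scenario trees in~\cite{SP}.

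The new stage belongs to an artificial plant with up to $n$ inputs. This raises two questions. What does the triple remember about the plant it came from? And could the batch instead be replaced by a few stages of the \emph{original} plant with new weights? Both ask for the range of the reduction, which does not appear to have been studied.

The closest earlier results concern the gains, or the transition matrix $\Ah$ alone. In~\cite{KJ} it is observed that every linear feedback is optimal when the cost may contain cross terms. In~\cite{AG} it is shown that time-varying state feedback can give a controllable continuous-time plant any transition matrix with positive determinant, in arbitrarily short time. In discrete time the number of stages matters, and bounds are available for special plants. In~\cite{Ye} a generic matrix is written as a product of $n$ companion matrices, and a bound for arbitrary matrices is derived. In~\cite{BGT} any linear map is computed with $2n-1$ in-place updates of single coordinates. None of these works prescribes the Gramian together with the transition matrix, and that changes the answer. With one input, $n$ stages produce a generic $\Ah$, but it will be seen that a generic triple needs $2n-1$.

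The main contribution here is an exact description of the range, including its degenerate points (Theorem~\ref{thm:main}). The idea is to decompose both the plant and the triple into time intervals. Those of the plant say when information about the initial state can be stored, and those of the triple say when it has to be. A triple is attainable if and only if no set of time instants meets more intervals of the second kind than of the first. This gives a test for a plant to produce every triple (Theorem~\ref{thm:univ}) and the exact horizon at which a time-invariant plant does so (Theorem~\ref{thm:lti}). The possible transition matrices are described in Theorem~\ref{thm:trans}. The dimension of the range is computed in Theorem~\ref{thm:dim}, and in Theorem~\ref{thm:ip} for the case where only a scalar input weight varies.

Throughout, $\Z{i}{j}=\{i,\ldots,j\}$, an interval is a set of consecutive integers, and $M^\dagger$ is the pseudoinverse of $M$. A standard fact, equivalent to the Bruhat decomposition, is used twice. For any two chains of subspaces of a finite-dimensional space there is an \emph{adapted basis}, that is, a basis such that each subspace in either chain is spanned by some of its elements. Such a basis can be found by Gaussian elimination.

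Section~\ref{sec:form} introduces the batch and Section~\ref{sec:ric} recalls its reduction. The range is characterized in Section~\ref{sec:real}. The consequences for the horizon and for the amount of data are drawn in Sections~\ref{sec:hor} and~\ref{sec:size}, and conclusions are given in Section~\ref{sec:con}.

\section{Problem Formulation}
\label{sec:form}
A batch of length $N\geq1$ has the dynamics and the cost
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t,\quad t\in\Z{0}{N-1},\qquad
J=\sum_{t=0}^{N-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^TQ_t\begin{bmatrix}x_t\\u_t\end{bmatrix},
\label{eq:batch}
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^{m_t}$. The usual factor $1/2$ is omitted. The dynamics are regarded as given, while the weights range over the class used in~\cite{NA}.

\begin{assumption}\label{ass:Q}
$Q_t=\begin{bmatrix}Q_{x,t}&Q_{xu,t}\\Q_{xu,t}^T&Q_{u,t}\end{bmatrix}\succeq0$ and $Q_{u,t}\succ0$ for all $t$. Such weights are called \emph{admissible}.
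\end{assumption}

\begin{assumption}\label{ass:AB}
$B_t$ has full column rank and $[A_t\;\;B_t]$ has full row rank for all $t$.
\end{assumption}

\begin{remark}
The row rank condition holds if $A_t$ is nonsingular or if $(A_t,B_t)$ is a controllable pair. The number $m_t$ may vary and may be zero, as it does in an active-set method.
\end{remark}

Let $\cT$ be the vector space of state trajectories $(x_0,\ldots,x_N)$, with $x_0$ free, and let $\cE$ be the space of their end point pairs $(x_0,x_N)$. By Assumption~\ref{ass:AB}, $u_t$ is a linear function of $(x_t,x_{t+1})$, and any trajectory on a subinterval extends to an element of $\cT$.

For $0\leq s\leq t\leq N$, let $\cR(s,t)$ be the space of states $x_t$ that can be reached from $x_s=0$, and let $\cN(s,t)$ be the space of states $x_s$ that can be steered to $x_t=0$. The \emph{controllability defect} is
\begin{equation}
\nu(s,t)\triangleq n-\dim\cR(s,t).
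\end{equation}
In particular $\nu(s,s)=n$. The batch is \emph{controllable} if $\nu(0,N)=0$.

\section{Standard Riccati Reduction}
\label{sec:ric}
The reduction in~\cite{NA} starts from $P_N=0$ and computes, for $t=N-1,\ldots,0$,
\begin{equation}
\begin{aligned}
G_{t+1}&=Q_{u,t}+B_t^TP_{t+1}B_t,\qquad K_{t+1}=-G_{t+1}^{-1}(Q_{xu,t}^T+B_t^TP_{t+1}A_t),\\
P_t&=Q_{x,t}+A_t^TP_{t+1}A_t-K_{t+1}^TG_{t+1}K_{t+1}.
\end{aligned}
\label{eq:ric}
\end{equation}
Completion of squares~\cite[Lemma~1]{NA} gives
\begin{equation}
J=x_0^TP_0x_0+\sum_{t=0}^{N-1}\bar u_t^TG_{t+1}\bar u_t,\qquad \bar u_t\triangleq u_t-K_{t+1}x_t.
\label{eq:squares}
\end{equation}
Any $P_0\succeq0$, $G_{t+1}\succ0$ and $K_{t+1}$ can occur, since the right hand side of~\eqref{eq:squares} can itself be taken as the cost. With $\Phi_N=I$ and $\Phi_t=\Phi_{t+1}(A_t+B_tK_{t+1})$, the \emph{reduced triple} is
\begin{equation}
\Ah=\Phi_0,\qquad \Wh=\sum_{t=0}^{N-1}\Phi_{t+1}B_tG_{t+1}^{-1}B_t^T\Phi_{t+1}^T,\qquad \Qh=P_0.
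\label{eq:triple}
\end{equation}
In the notation of~\cite{NA}, $\Wh=\hat B=\hat Q_u$ and $\Qh=\hat Q_x$. Since $x_N=\Ah x_0+\sum_t\Phi_{t+1}B_t\bar u_t$ with $\bar u_t$ free,
\begin{equation}
\Qh\succeq0,\quad\Wh\succeq0,\quad\range\Wh=\cR(0,N),\quad\range(\Ah-A_{N-1}\cdots A_0)\subseteq\cR(0,N),
\label{eq:cand}
\end{equation}
and the minimum of $J$ for given end points $(x_0,x_N)\in\cE$ is
\begin{equation}
V(x_0,x_N)=x_0^T\Qh x_0+(x_N-\Ah x_0)^T\Wh^\dagger(x_N-\Ah x_0).
\label{eq:V}
\end{equation}

\begin{definition}
A triple that satisfies~\eqref{eq:cand} is a \emph{candidate}. It is \emph{realizable} if it equals~\eqref{eq:triple} for some admissible weights. Two batches are \emph{equivalent} if they have the same reduced triple.
\end{definition}

Formula~\eqref{eq:V} is a bijection between candidates and positive semidefinite forms $V$ on $\cE$ that are positive definite on $\{x_0=0\}$. Indeed, $\Ah x_0$ is the minimizer of $V(x_0,\cdot)$, the minimum is $x_0^T\Qh x_0$, and $V(0,\cdot)$ determines $\Wh$. Equivalent batches can be exchanged in any optimization problem whose other costs and constraints involve the batch only through its end points.

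A quadratic form in $(x_t,u_t)$ for a single $t$, definite or not, will be called a \emph{stage form}. The next lemma shows that convexity need not be imposed stage by stage. It is a Riccati version of the chordal decomposition in~\cite{AHMR}.

\begin{lemma}\label{lem:convex}
A quadratic form $J$ on $\cT$ is the cost for some admissible weights if and only if it is a sum of stage forms, is positive semidefinite, and is positive definite on $\{x_0=0\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\section{Decomposition and realization of a reduced problem}
\label{sec:real}
The plant is split into intervals in Section~\ref{sub:plant}, and the triple in Section~\ref{sub:triple}. In Section~\ref{sub:weights} the two families are matched and the weights are constructed.

\subsection{Splitting the plant into intervals}
\label{sub:plant}
The following lemma is the minimal-span basis of~\cite{FT}, which can be viewed as a time-varying form of the canonical form in~\cite{Br}.

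\begin{lemma}\label{lem:basis}
The space $\cT$ has a basis in which each element $v$ is nonzero exactly on an interval $\sigma_v\subseteq\Z{0}{N}$, and in which the vectors $v(t)$ with $t\in\sigma_v$ form a basis of $\R^n$ for each $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basis}.
\end{proof}

Fix such a basis and write a trajectory as $\sum_vz_vv$. The variable $z_v$ is \emph{alive} at the times in $\sigma_v$, and the variables alive at $t$ are coordinates for $x_t$. Hence $\cR(s,t)$ is spanned by the $v(t)$ with $s\notin\sigma_v$, the space $\cN(s,t)$ is spanned by the $v(s)$ with $t\notin\sigma_v$, and $\nu(s,t)$ is the number of variables alive at both $s$ and $t$. The stage forms at time $t$ are the quadratic forms in the variables alive at $t$ or at $t+1$.

A variable is \emph{initial} ($v\in\cI$) if it is alive at $0$ but not at $N$, and \emph{final} ($v\in\cF$) if it is alive at $N$ but not at $0$. It is \emph{uncontrollable} ($v\in\cU$) if it is alive at both, and \emph{hidden} ($v\in\cH$) if it is alive at neither. For $s\leq t$, the number of hidden variables alive at both $s$ and $t$ is
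\begin{equation}
h(s,t)\triangleq\nu(s,t)-\nu(0,t)-\nu(s,N)+\nu(0,N).
\label{eq:h}
\end{equation}

\subsection{Splitting the triple into intervals}
\label{sub:triple}
For a candidate and $s\leq t$, define
\begin{equation}
r(s,t)\triangleq\text{rank of the bilinear form }(x,y)\mapsto y^T\Wh^\dagger\Ah x\text{ on }\cN(0,s)\times\cR(t,N).
\label{eq:r}
\end{equation}
Neither $h$ nor $r$ depends on the basis. In the coordinates $(z_\cI,z_\cU,z_\cF)$ on $\cE$,
\begin{equation}
V=V_0(z_\cI,z_\cU)+V_1(z_\cU,z_\cF)+2z_\cI^TCz_\cF,\qquad C_{if}=-f(N)^T\Wh^\dagger\Ah\,i(0),
\label{eq:C}
\end{equation}
where $V_0$ is a form in $x_0$ and $V_1$ is a form in $x_N$. Thus $r(s,t)$ is the rank of the part of the \emph{coupling matrix} $C$ that remains when the rows alive at $s$ and the columns alive at $t$ are deleted.

Let $e_i$ be the unit vectors of $\R^\cI$, let $c_f$ be the columns of $C$, and introduce the decreasing chains
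\begin{equation}
X_s\triangleq\spn\{e_i:i\in\cI,\;s\in\sigma_i\},\qquad Y_s\triangleq\spn\{c_f:f\in\cF,\;s\notin\sigma_f\}.
\end{equation}
Here $X_s$ is the information about $x_0$ that the initial variables still hold at time $s$, and $Y_s$ is the information needed by final variables that have not yet appeared. Choose a basis $\{w_k\}$ adapted to both chains, and put
\[
\delta_k\triangleq\{s:w_k\in Y_s,\;w_k\notin X_s\}.
\]
Since $X_0=\R^\cI$ and $Y_N=0$, each $\delta_k$ is an interval in $\Z{1}{N-1}$. The nonempty ones are called \emph{demands}. Their number is at most $\dim Y_0$, which is the rank of $C$, and
\begin{equation}
r(s,t)=\dim(X_s+Y_t)-\dim X_s=\#\{k:s,t\in\delta_k\}.
\end{equation}

For a set of times $\Sigma=\{s_1<\cdots<s_q\}$, put
\begin{equation}
r[\Sigma]\triangleq\sum_{j=1}^{q}r(s_j,s_j)-\sum_{j=1}^{q-1}r(s_j,s_{j+1}),
\end{equation}
and define $h[\Sigma]$ in the same way. An interval that meets $\Sigma$ contains one more point of $\Sigma$ than it contains consecutive pairs. Hence $r[\Sigma]$ counts the demands that meet $\Sigma$, and $h[\Sigma]$ counts the hidden variables whose intervals meet $\Sigma$. The combinatorial step of the construction is the following.

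\begin{lemma}\label{lem:match}
Consider two finite families of nonempty intervals in $\Z{1}{N-1}$, called demands and supplies. Assume that no set of times meets more demands than supplies. Then the demands can be prolonged to the right, within $\Z{1}{N-1}$, so that the following holds for each $s$. The demands that contain $s$ can be assigned distinct supplies that contain $s$, and no demand ends before its assigned supply does.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

The assignments at different times need not agree. This does no harm, because a hidden variable can store a linear combination of several $w_k$. To make this precise, put $\xi_i=e_i$ for $i\in\cI$. A choice of vectors $\xi_g\in\R^\cI$, $g\in\cH$, is called a \emph{labeling} for $C$ if
\begin{equation}
Z_{s+1}+Y_s\subseteq Z_s,\quad s\in\Z{0}{N-1},\qquad\text{where }Z_s\triangleq\spn\{\xi_v:v\in\cI\cup\cH,\;s\in\sigma_v\}.
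\label{eq:label}
\end{equation}
That is, nothing forgotten is recalled, and nothing still needed is forgotten.

\subsection{Constructing the weights}
\label{sub:weights}

\begin{theorem}\label{thm:main}
For a candidate $(\Ah,\Wh,\Qh)$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] The triple is realizable.
\item[(ii)] $r[\Sigma]\leq h[\Sigma]$ for every $\Sigma\subseteq\Z{1}{N-1}$.
\item[(iii)] The coupling matrix $C$ has a labeling.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} Let $M$ be the matrix of a realizing cost in the coordinates $z$. Then $M_{\cH\cH}\succ0$, and the matrix of $V$ is the Schur complement of $M_{\cH\cH}$ in $M$. Since the cost is a sum of stage forms, $M_{vv'}=0$ whenever some time lies strictly between $\sigma_v$ and $\sigma_{v'}$.

Fix $\Sigma$ and form the Schur complement in two steps. First eliminate the set $\cH'$ of hidden variables whose intervals miss $\Sigma$. For $s\in\Sigma$, the matrix $M_{\cH'\cH'}$ is block diagonal, with one block for the intervals before $s$ and one for those after $s$. Suppose that $i\in\cI$ and $f\in\cF$ are not alive at $s$. Then $i$ is coupled only to the first block, $f$ is coupled only to the second, and $M_{if}=0$. The $(i,f)$ entry is therefore still zero after this step.

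Eliminating the remaining $h[\Sigma]$ hidden variables adds a matrix $E$ of rank at most $h[\Sigma]$ to the $\cI\times\cF$ block. By the previous paragraph, $E$ and $C$ agree on every submatrix that enters $r[\Sigma]$. Hence $r[\Sigma]$ is also the number of demands of $E$ that meet $\Sigma$. This number is at most the rank of $E$, which proves (ii).

\emph{(ii)$\Rightarrow$(iii).} Apply Lemma~\ref{lem:match} with the supplies $\sigma_g$, $g\in\cH$. Let $k$ range over the demands, let $b_k$ be the right end of demand $k$ after prolongation, and put
\begin{equation}
Z'_s\triangleq X_s+\spn\{w_k:b_k\geq s\},\qquad
\xi_g\triangleq\sum_{k:\;b_k\geq\max\sigma_g}\theta_{gk}w_k,
\label{eq:xi}
\end{equation}
with coefficients $\theta_{gk}$ to be chosen. The chain $Z'_s$ is decreasing and $Y_s\subseteq Z'_s$, so it suffices to obtain $Z_s=Z'_s$ for all $s$.

By construction $X_s\subseteq Z_s\subseteq Z'_s$. If demand $k$ starts after $s$, then $w_k\in X_s$. Hence $Z'_s/X_s$ has as a basis the $w_k$ whose prolonged demands contain $s$. In this basis, the labels of the supplies assigned at time $s$ form a square matrix. Its entries are zeros or distinct coefficients $\theta_{gk}$, and the assignment places a coefficient in every diagonal position. Its determinant is thus a nonzero polynomial in $\theta$. Any $\theta$ outside the zero sets of these finitely many polynomials gives $Z_s=Z'_s$ for all $s$.

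\emph{(iii)$\Rightarrow$(i).} Put $\xi_f=c_f$ for $f\in\cF$. For $v\in\cH\cup\cF$, let $t_v=\min\sigma_v-1$. By~\eqref{eq:label}, $\xi_v\in Z_{t_v}$. Choose coefficients $\gamma_{vv'}$ and define $\ell_v$ by
\begin{equation}
\xi_v=\sum_{v'}\gamma_{vv'}\xi_{v'},\qquad \ell_v\triangleq\sum_{v'}\gamma_{vv'}z_{v'},
\label{eq:gamma}
\end{equation}
where $v'$ runs over the initial and hidden variables alive at $t_v$. Then $\ell_v$ is a linear function of $x_{t_v}$.

Let $\varepsilon_g=z_g-\ell_g$ for $g\in\cH$. This change of variables is unit triangular when the hidden variables are ordered by $t_g$, so $(z_\cI,z_\cU,z_\cF,\varepsilon)$ are coordinates on $\cT$. By induction on $t_g$, the difference $z_g-\xi_g^Tz_\cI$ is a linear function of $\varepsilon$ alone. Hence there is a matrix $D$ such that
\begin{equation}
(\ell_f)_{f\in\cF}=C^Tz_\cI+D\varepsilon.
\label{eq:D}
\end{equation}
For any $\tau>0$, define
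\begin{equation}
J\triangleq V+\tau\left\|\varepsilon+\tau^{-1}D^Tz_\cF\right\|^2.
\label{eq:J}
\end{equation}
This form is positive semidefinite, and its minimum for given end points is $V$. If $x_0=0$ and $J=0$, then $x_N=0$ and consequently $\varepsilon=0$. Thus $J$ is positive definite on $\{x_0=0\}$. Finally, expanding~\eqref{eq:J} with~\eqref{eq:C} and~\eqref{eq:D} gives
\begin{equation}
J=V_0+V_1+\tau^{-1}\|D^Tz_\cF\|^2+\tau\sum_{g\in\cH}\varepsilon_g^2+2\sum_{f\in\cF}z_f\ell_f.
\label{eq:Jlocal}
\end{equation}
The first three terms are forms in $x_0$ or in $x_N$. The term belonging to $v\in\cH\cup\cF$ is a form in $(x_{t_v},x_{t_v+1})$. All terms are therefore stage forms, and Lemma~\ref{lem:convex} supplies admissible weights.
\end{proof}

\begin{remark}
The left hand side in (ii) has the form of the minimal rank formula for triangular completions, see~\cite{Wo}. Take $A_t=I$, $N=2n$, and let $B_t$ run through $e_1,\ldots,e_n,e_n,\ldots,e_1$. Then the inequalities for $\Sigma=\{k,2n-k\}$ are the conditions in~\cite{OJ} for a possibly singular matrix to have an LU factorization. Theorem~\ref{thm:main} provides a criterion of that kind for every plant.
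\end{remark}

\begin{remark}
Let the $\bar u_t$ be independent zero-mean Gaussian vectors with covariances $G_{t+1}^{-1}$. Given $x_0$, the state $x_N$ then has mean $\Ah x_0$ and covariance $\Wh$. Theorem~\ref{thm:main} therefore also lists the transition kernels that memoryless policies of this form can implement.
\end{remark}

The construction is summarized in Algorithm~\ref{alg:real}. Although (ii) contains exponentially many inequalities, the number of arithmetic operations is polynomial in $n$ and $N$. By the proof of Lemma~\ref{lem:match}, the loop stops early only if (ii) fails. If the loop is completed, the assignments exist and the remaining steps succeed with probability one.

\begin{algorithm}[ht]
\caption{Realization of a candidate triple}\label{alg:real}
\begin{algorithmic}[1]
\STATE Compute the basis in Lemma~\ref{lem:basis}, the matrix $C$, the basis $\{w_k\}$ and the demands.
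\FOR{$s=1,\ldots,N-1$}
\STATE Sort the right ends $b_1\leq\cdots\leq b_q$ of the demands that contain $s$.
\STATE Sort the right ends $a_1\leq\cdots\leq a_{q'}$ of the hidden intervals that contain $s$.
\STATE If $q>q'$, stop and report that the triple is not realizable.
\STATE $b_j:=\max(b_j,a_j)$ for $j\in\Z{1}{q}$
\ENDFOR
\STATE Draw independent Gaussian $\theta_{gk}$ and form the labels~\eqref{eq:xi}.
\STATE Solve~\eqref{eq:gamma}, compute $D$, and collect the stage forms in~\eqref{eq:Jlocal}.
\STATE Run~\eqref{eq:ric} on these stage forms and read the weights from~\eqref{eq:squares}.
\end{algorithmic}
\end{algorithm}

The criterion is simpler when $\Ah$ is nonsingular. Let $\alpha_s$ and $\beta_s$ be the numbers of initial and final variables alive at $s$, and put $\bar n=n-\nu(0,N)$. Then $C$ is $\bar n\times\bar n$ and $h(s,s)=\bar n-\alpha_s-\beta_s$.

\begin{corollary}\label{cor:nonsing}
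For a candidate, $\Ah$ is nonsingular if and only if $C$ is. In that case the triple is realizable if and only if $r(s,t)\geq h(s,t)$ for all $s\leq t$, with equality for $s=t$.
\end{corollary}
\begin{proof}
The map $\Ah$ preserves $z_\cU$. For $z_\cU=0$ it is given by $z_\cF=-\Lambda^{-1}C^Tz_\cI$, where $\Lambda\succ0$ is the matrix of $V_1(0,\cdot)$. This proves the first claim. Deleting a row or a column lowers the rank by at most one, so a nonsingular $C$ satisfies
\begin{equation}
r(s,t)\geq\max(0,\bar n-\alpha_s-\beta_t).
\label{eq:corner}
\end{equation}
In particular $r(s,s)\geq h(s,s)$. Condition (ii) for sets with one point therefore says that $r(s,s)=h(s,s)$. For sets with two points it then says that $r(s,t)\geq h(s,t)$, and these relations imply (ii) for all sets. For $s=0$ or $t=N$, both $r$ and $h$ vanish.
\end{proof}

\section{Shortest Equivalent Horizon}
\label{sec:hor}
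The dynamics of a batch are called \emph{universal} if every triple with $\Wh\succ0$ and $\Qh\succeq0$ is realizable. Universal dynamics can imitate every controllable batch with $n$ states, whatever its length and plant.

\subsection{Plants that produce every triple}

\begin{theorem}\label{thm:univ}
The dynamics are universal if and only if, for all $0\leq s\leq t\leq N$,
\begin{equation}
\nu(0,s)\,\nu(s,t)\,\nu(t,N)=0\qquad\text{or}\qquad\nu(0,s)+\nu(s,t)+\nu(t,N)\leq n.
\label{eq:three}
\end{equation}
\end{theorem}
\begin{proof}
For $s=t$, condition~\eqref{eq:three} says that $\nu(0,s)\nu(s,N)=0$, and for $s=t=0$ it says that the batch is controllable. Universality also implies controllability, so this may be assumed. Then $\bar n=n$, $\alpha_s=\nu(0,s)$ and $\beta_s=\nu(s,N)$, and every $n\times n$ matrix is the coupling matrix of some candidate.

Assume~\eqref{eq:three} and let $C$ be nonsingular. Since $\alpha_s\beta_s=0$, only rows or only columns are deleted in $r(s,s)$, and hence $r(s,s)=h(s,s)$. Let $s<t$. If $\alpha_s=0$, then $r(s,t)=r(t,t)=h(t,t)\geq h(s,t)$, and the case $\beta_t=0$ is symmetric. Otherwise~\eqref{eq:three} and~\eqref{eq:corner} give
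\[
h(s,t)\leq\nu(s,t)\leq\max(0,n-\alpha_s-\beta_t)\leq r(s,t).
\]
By Corollary~\ref{cor:nonsing} and Theorem~\ref{thm:main}, every nonsingular matrix has a labeling.

For an arbitrary $C$, order the columns by decreasing $\min\sigma_f$ and factor $C=C'R$, with $C'$ orthogonal and $R$ upper triangular. Each $Y_s$ is spanned by leading columns, so it is contained in the corresponding space $Y'_s$ of $C'$. A labeling for $C'$ is then a labeling for $C$, and the dynamics are universal.

Conversely, assume universality. For each $s$, some permutation matrix $C$ has $r(s,s)=n-\max(\alpha_s,\beta_s)$. Corollary~\ref{cor:nonsing} thus forces $\alpha_s\beta_s=0$. Now let $s<t$ with $\alpha_s,\beta_t>0$. Then $\beta_s=\alpha_t=0$, so $h(s,t)=\nu(s,t)$. Some permutation matrix attains equality in~\eqref{eq:corner}. Corollary~\ref{cor:nonsing} then gives $\nu(s,t)\leq\max(0,n-\alpha_s-\beta_t)$, which is~\eqref{eq:three}.
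\end{proof}

For a controllable time-invariant pair $(A,B)$ with $m$ independent inputs, the controllability indices $\mu=\mu_1\geq\cdots\geq\mu_m\geq1$ sum to $n$. By~\cite{Br}, they determine the defects through
\begin{equation}
\nu(s,t)=\nu_{t-s},\qquad\nu_k\triangleq\sum_{j=1}^m\max(\mu_j-k,0).
\end{equation}

\begin{theorem}\label{thm:lti}
Let $m_\star$ be the number of controllability indices equal to $\mu$. Then $N$ stages of $(A,B)$ are universal if and only if $N\geq N_\star$, where
\begin{equation}
N_\star=\begin{cases}2\mu-1,&\text{if }\mu=1\text{ or }2m_\star\leq m,\\2\mu,&\text{otherwise.}\end{cases}
\end{equation}
In particular, every longer batch of $(A,B)$ is equivalent to a batch of $N_\star$ stages of $(A,B)$, and no smaller number has this property.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:univ}, universality fails exactly when $N=k_1+k_2+k_3$ for some $k_1,k_2,k_3\in\Z{0}{\mu-1}$ with $\nu_{k_1}+\nu_{k_2}+\nu_{k_3}>n$. If $N\leq2\mu-2$, such a split is obtained with $k_2=0$, since $\nu_0=n$.

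The function $\nu_k$ is convex and $\nu_\mu=0$, so $\nu_k\leq n(1-k/\mu)$ on $\Z{0}{\mu}$. The sum is thus at most $n(3-N/\mu)$, which does not exceed $n$ if $N\geq2\mu$.

Let $N=2\mu-1$. For $\mu=1$ there is no split. For $\mu\geq2$, the split $(\mu-1,\mu-1,1)$ majorizes all others. By convexity the largest sum is $2\nu_{\mu-1}+\nu_1=2m_\star+n-m$, which is at most $n$ if and only if $2m_\star\leq m$.

The last statement follows because, for each $N\geq N_\star$, the realizable triples are exactly those with $\Wh\succ0$ and $\Qh\succeq0$.
\end{proof}

\begin{remark}
The tree in~\cite{NA} can hence be built without leaving the plant, by letting each node replace $2N_\star$ stages of $(A,B)$ with $N_\star$ stages. Theorem~\ref{thm:lti} also shows that stability, sparsity or a small number of inputs puts no restriction on the data at a node that covers $N_\star$ stages or more.
\end{remark}

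\begin{remark}
The cross terms in Assumption~\ref{ass:Q} are needed. If $Q_{xu,t}=0$, then $A_t+B_tK_{t+1}=(I+B_tQ_{u,t}^{-1}B_t^TP_{t+1})^{-1}A_t$. Hence $|\det\Ah|\leq\prod_t|\det A_t|$, and no horizon produces every triple.
\end{remark}

The conditioning of the short batch is controlled by that of the triple. Let $\lambda_{\min}$ and $\lambda_{\max}$ denote the extreme eigenvalues of a form, with respect to the Euclidean norms on $\cT$ and $\cE$.

\begin{proposition}\label{prop:cond}
For universal dynamics there is a constant $c$, depending only on the dynamics, such that every candidate is realized by a cost with $\lambda_{\max}(J)\leq c\,\lambda_{\max}(V)$ and $\lambda_{\min}(J)\geq\lambda_{\min}(V)/c$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

\subsection{Prescribing only the transition matrix}
If $\Wh$ is left free, one inequality for each time instant is enough.

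\begin{theorem}\label{thm:trans}
A matrix $\Ah$ equals $(A_{N-1}+B_{N-1}K_N)\cdots(A_0+B_0K_1)$ for some gains if and only if it satisfies the last condition in~\eqref{eq:cand} and
\begin{equation}
\dim\bigl(\Ah\,\cN(0,s)\cap\cR(s,N)\bigr)\leq h(s,s),\qquad s\in\Z{0}{N}.
\label{eq:trans}
\end{equation}
Every matrix occurs if and only if $\nu(0,s)\nu(s,N)=0$ for all $s$. For a controllable time-invariant plant, this means $N\geq2\mu-1$.
\end{theorem}
\begin{proof}
The condition from~\eqref{eq:cand} says that $(x_0,\Ah x_0)\in\cE$ for all $x_0$. Under it, a linear family of trajectories with these end points is specified by choosing each hidden variable as an arbitrary linear function of $x_0$. Let $L_s$ be the kernel of $x_0\mapsto x_s$. Since $u_s$ is a linear function of $(x_s,x_{s+1})$, the family is generated by state feedback if and only if $L_0\subseteq\cdots\subseteq L_N$.

The non-hidden variables alive at $s$ vanish exactly on
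\[
L'_s=\{x_0\in\cN(0,s):\Ah x_0\in\cR(s,N)\}.
\]
Hence $L_s$ has codimension at most $h(s,s)$ in $L'_s$. Under state feedback $L_s\subseteq\ker\Ah$, and so $\dim\Ah L'_s\leq h(s,s)$. This is~\eqref{eq:trans}.

Conversely, assume~\eqref{eq:trans} and take $z_g=\theta_g^T\Ah x_0$ with generic vectors $\theta_g$. The $h(s,s)$ functionals $\theta_g^T$ with $s\in\sigma_g$ have no common nonzero null vector in $\Ah L'_s$. Hence $L_s=L'_s\cap\ker\Ah=\cN(0,s)\cap\ker\Ah$, which increases with $s$.

Every matrix can occur only if the batch is controllable. In that case the largest value of the left hand side of~\eqref{eq:trans} is $n-\max(\alpha_s,\beta_s)$, while the right hand side is $n-\alpha_s-\beta_s$. The last two statements follow.
\end{proof}

\begin{remark}
For the shift register $(y_1,\ldots,y_n)\mapsto(y_2,\ldots,y_n,u)$, the closed-loop matrices are the companion matrices. Theorem~\ref{thm:trans} thus gives, for each matrix, the exact number of factors needed in the decomposition of~\cite{Ye}. It is never more than $2n-1$. This bound is attained by twice the matrix that reverses the coordinates. For $N<n$ the first row of a product is a unit vector, and for $n\leq N\leq2n-2$ the two sides of~\eqref{eq:trans} at $s=n-1$ are $N-n+1$ and $N-n$.
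\end{remark}

\section{Size of the Reduced Problem}
\label{sec:size}
A triple has $2n^2+n$ entries. A parent node that knows the plant might need fewer numbers. However, if the possible triples form a semialgebraic set of dimension $d$, then every continuous injective encoding of them uses at least $d$ real numbers, by invariance of domain.

\subsection{Arbitrary weights}

\begin{theorem}\label{thm:dim}
The set of realizable triples has dimension
\begin{equation}
d=\binom{2n-\nu(0,N)+1}{2}-\sum_{s=1}^{N-1}\bigl(\nu(0,s)-\nu(0,s+1)\bigr)\bigl(\nu(s,N)-\nu(0,N)\bigr).
\label{eq:d}
\end{equation}
For a controllable time-invariant plant, $d=2n^2+n$ if and only if $N\geq2\mu-1$. In that case a generic candidate is realizable.
\end{theorem}
\begin{proof}
The set is the image of the parameters in~\eqref{eq:squares} under a continuous rational map. By Assumption~\ref{ass:AB}, $\det(A_t+B_tK)$ is a nonzero polynomial in $K$. The realizable triples with $\Ah$ nonsingular and $\Qh\succ0$ are therefore dense among all realizable triples. A semialgebraic set has the same dimension as its closure, so it suffices to consider these. They are the ones with $C$ nonsingular and $V\succ0$.

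The binomial coefficient is the dimension of the space of quadratic forms on $\cE$. For nonsingular $C$, the space $Y_s$ has dimension $\bar n-\beta_s$. Hence $r(s,s)=h(s,s)$ is equivalent to $X_s\subseteq Y_s$. Together, these equalities say that
\[
(C^{-1})_{fi}=0\quad\text{whenever }\sigma_i\cap\sigma_f\neq\emptyset.
\]
Counting such pairs according to $s=\max\sigma_i$ gives the sum in~\eqref{eq:d}. The equalities thus define a manifold of dimension $d$. The inequalities in Corollary~\ref{cor:nonsing}, together with $V\succ0$, select an open subset of it, and this subset is nonempty by the first paragraph.

In the time-invariant case, $d=2n^2+n$ requires $N\geq\mu$. The sum then vanishes if and only if $\nu_{N-s}=0$ for all $s\leq\mu-1$, that is, $N\geq2\mu-1$. In this case there are no equalities, and the lower bounds on the ranks can fail only on a proper algebraic subset.
\end{proof}

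\subsection{Weights from an interior-point method}
When an interior-point method is applied to bounds on the input, only $Q_{u,t}$ changes between iterations. The triples still fill a set of full dimension for long batches. For a generic single-input plant, nothing is shorter than the better of two obvious messages: the $N$ weights themselves, or the whole triple.

Let $A$ be nonsingular, let $B\in\R^n$ and $Q_x\succeq0$, and put
\[
S\triangleq\begin{bmatrix}A&0\\-A^{-T}Q_x&A^{-T}\end{bmatrix},\qquad
T(\rho)\triangleq\begin{bmatrix}I&-\rho BB^T\\0&I\end{bmatrix},\qquad
p_k\triangleq S^k\begin{bmatrix}B\\0\end{bmatrix}.
\]

\begin{theorem}\label{thm:ip}
Assume that $p_0,p_1,\ldots$ span $\R^{2n}$ and that $B^TA^{-T}Q_xB\neq0$. Let $Q_{x,t}=Q_x$ and $Q_{xu,t}=0$, and let the $Q_{u,t}$ range independently over a nonempty open interval of positive numbers. Then the reduced triples form a set of dimension $\min(N,2n^2+n)$.
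\end{theorem}
\begin{proof}
Put $\rho_t=1/Q_{u,t}$. The optimality conditions for the cost $J/2+\lambda_N^Tx_N$ say that $T(\rho_t)S$ maps the state and costate $(x_t,\lambda_t)$ to $(x_{t+1},\lambda_{t+1})$. For the whole batch, \eqref{eq:V} gives $x_N=\Ah x_0-\Wh\lambda_N$ and $\lambda_0=\Qh x_0+\Ah^T\lambda_N$. The triple and the symplectic matrix $T(\rho_{N-1})S\cdots T(\rho_0)S$ therefore determine each other rationally.

Let $\cG_k=\{S^kT(\rho)S^{-k}:\rho\in\mathbb{C}\}$, and let $\cX_N$ be the Zariski closure of $\cG_0\cdots\cG_{N-1}$ in $\mathrm{Sp}(2n,\mathbb{C})$. Moving the factors $S$ to the right shows that the required dimension is $\dim\cX_N$, since both are the generic rank of the same Jacobian. The varieties $\cX_N$ are irreducible and nested, and $\dim\cX_N\leq N$. The group has dimension $2n^2+n$. It is thus enough to show that $\cX_{N+1}=\cX_N$ holds only if $\cX_N$ is the whole group.

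Suppose that $\cX_{N+1}=\cX_N$. Then $\cG_0S\cX_NS^{-1}\subseteq\cX_N$. Comparing dimensions gives $S\cX_NS^{-1}=\cX_N$, and hence $\cG_k\cX_N\subseteq\cX_N$ for every $k$. As $I\in\cX_N$, the variety contains the group generated by all $\cG_k$.

The $\cG_k$ are groups of transvections, and the last step is classical, cf.~\cite{Mc}. Let $\omega$ be the symplectic form, and identify the symplectic Lie algebra with $\mathrm{Sym}^2\mathbb{C}^{2n}$. Then $\cG_k$ is generated by $p_k^2$, and $[p^2,q^2]$ is a fixed nonzero multiple of $\omega(p,q)\,pq$. Let $\mathfrak{g}$ be the Lie algebra generated by all $p_k^2$, and let $U_k=\spn(p_0,\ldots,p_k)$. Assume that $\mathrm{Sym}^2U_k\subseteq\mathfrak{g}$, which is true for $k=0$. Since $\omega(p_k,p_{k+1})=\pm B^TA^{-T}Q_xB\neq0$, the vectors $p\in U_k$ with $\omega(p,p_{k+1})\neq0$ span $U_k$. Each of them satisfies $p\,p_{k+1}\in\mathfrak{g}$, so $\mathrm{Sym}^2U_{k+1}\subseteq\mathfrak{g}$. By induction $\mathfrak{g}$ is the whole Lie algebra, and the $\cG_k$ generate $\mathrm{Sp}(2n,\mathbb{C})$.
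\end{proof}

\begin{remark}
The assumptions hold generically. They fail only on an algebraic set, and they are met by $Q_x=I$, $B=(1,\ldots,1)^T$ and a diagonal $A$ with distinct entries in $(0,1)$.
\end{remark}

\subsection{Examples}
The experiments in~\cite{NA} use $n=7$, $m=5$ and batches of length two or three. A generic plant of this size has the indices $(2,2,1,1,1)$, so $N_\star=3$. Batches of length three produce all candidates, a set of dimension $105$. Batches of length two produce exactly those for which the $5\times5$ block that defines $r(1,1)$ has rank at most $h(1,1)=3$. These form a set of dimension $101$.

Below $N_\star$, adding a stage can destroy realizability. Consider the shift register $x_t=(y_t,y_{t+1})$, $u_t=y_{t+2}$, for which $N_\star=4$, and the triple $\Ah=\Wh=I$, $\Qh=0$. For $N=2$ it is realized by $(y_2-y_0)^2+(y_3-y_1)^2$. For $N=3$ it is not realizable, since $\Sigma=\{1,2\}$ gives $r[\Sigma]=1+1-0$ and $h[\Sigma]=1$. For $N=4$, give the hidden variables $y_2,y_3$ the labels $e_1,e_2$. Then $C=D=-I$, and~\eqref{eq:J} with $\tau=1$ becomes
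\[
J=\sum_{j=0}^{1}\Bigl((y_{j+4}-y_j)^2+(y_{j+2}-y_j-y_{j+4})^2\Bigr)
=\sum_{t=0}^{1}\tfrac12(u_t-2y_t)^2+\sum_{t=2}^{3}2\bigl(u_t-\tfrac12y_t\bigr)^2.
\]

\section{Conclusions}
\label{sec:con}
The range of the Riccati reduction has been described by rank inequalities that compare the triple with the controllability defects of the plant, and the description comes with a construction of the weights. A controllable time-invariant plant produces every triple as soon as the horizon reaches $N_\star\in\{2\mu-1,2\mu\}$. From that point on, a batch can be shortened without changing the plant, and no continuous encoding of its reduced data is shorter than the triple. The results are stated in exact arithmetic, and rounding errors in Algorithm~\ref{alg:real} have not been analyzed. An exact description of the range for weights without cross terms remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:convex}}
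\label{app:convex}
Necessity follows from~\eqref{eq:squares}. For sufficiency, write $J$ as in~\eqref{eq:batch} with symmetric, possibly indefinite, $Q_t$, and run~\eqref{eq:ric} backwards. Assume that $G_{t+2},\ldots,G_N\succ0$, so that $P_{t+1}$ is defined and the squares can be completed from time $t+1$ onwards. Consider the trajectory that rests at zero until time $t$, applies $u_t\neq0$, and then follows the feedback. It is nonzero and has the cost $u_t^TG_{t+1}u_t$. Hence $G_{t+1}\succ0$. By induction~\eqref{eq:squares} holds, and $J\geq0$ gives $P_0\succeq0$. The right hand side of~\eqref{eq:squares} defines admissible weights, with $P_0$ included in the first stage.

\subsection{Proof of Lemma~\ref{lem:basis}}
\label{app:basis}
Let $\cT_t^-$ consist of the trajectories that vanish at all times $\geq t$, and let $\cT_t^+$ consist of those that vanish at all times $\leq t$. The first chain increases with $t$ and the second decreases. Choose a basis adapted to both. Then $\sigma_v=\{t:v\notin\cT_t^-,\;v\notin\cT_t^+\}$ is an interval.

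A trajectory with $x_t=0$ can be cut at $t$ into two trajectories. The kernel of evaluation at $t$ is therefore $\cT_t^-+\cT_t^+$, which is spanned by the basis elements with $t\notin\sigma_v$. The evaluation is onto by Assumption~\ref{ass:AB}. It thus maps the remaining basis elements to a basis of $\R^n$.

\subsection{Proof of Lemma~\ref{lem:match}}
\label{app:match}
Let $\operatorname{dem}(\Sigma)$ and $\operatorname{spl}(\Sigma)$ be the current numbers of demands and supplies that meet $\Sigma$. The times $s=1,\ldots,N-1$ are treated in order. The invariant before step $s$ is that $\operatorname{dem}(\Sigma)\leq\operatorname{spl}(\Sigma)$ for all $\Sigma\subseteq\Z{s}{N-1}$.

Let $b_1\leq\cdots\leq b_q$ and $a_1\leq\cdots\leq a_{q'}$ be the right ends of the demands and of the supplies that contain $s$. The invariant for $\{s\}$ gives $q\leq q'$. Assign supply $j$ to demand $j$, and replace $b_j$ by $\max(b_j,a_j)$. Later steps only prolong demands that already contain a later time. They do not change which demands contain $s$, and the assignment stays valid.

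It remains to verify the invariant. Let $\Sigma\subseteq\Z{s+1}{N-1}$ have the least element $t$. An interval that contains $s$ misses $\Sigma$ exactly when it ends before $t$. Let $p$ of the old $b_j$, and $p'$ of the $a_j$, be less than $t$. Since both lists are sorted, $\min(p,p')$ of the new right ends are less than $t$. In terms of the old counts, the new number of demands that meet $\Sigma$ is
\[
\operatorname{dem}(\Sigma\cup\{s\})-\min(p,p').
\]
If $p\leq p'$, this equals $\operatorname{dem}(\Sigma)\leq\operatorname{spl}(\Sigma)$. Otherwise it is at most $\operatorname{spl}(\Sigma\cup\{s\})-p'=\operatorname{spl}(\Sigma)$.

\subsection{Proof of Proposition~\ref{prop:cond}}
\label{app:cond}
Let $C'$ be orthogonal, with spaces $Y'_s$ and a labeling $\xi$. There are $n-\beta_s=\dim Y'_s$ labels at time $s$, so by~\eqref{eq:label} they form a basis of $Y'_s$. For an orthogonal $C''$ near $C'$, replace each hidden label $\xi_g$ by $C''(C')^T\xi_g$. The new hidden labels at time $s$ lie in $Y''_s$. So do the initial labels, because $\alpha_s>0$ implies $\beta_s=0$ and $Y''_s=\R^n$. By continuity the labels remain independent. They are thus bases of the spaces $Y''_s$, and form a labeling for $C''$.

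The orthogonal group is compact. Hence every orthogonal matrix has a labeling for which, at each time, the matrix of labels has its singular values between two fixed positive constants. For a given $C$, use such a labeling of its orthogonal factor, as in the proof of Theorem~\ref{thm:univ}.

With constants that depend only on the dynamics, \eqref{eq:gamma} now gives $\gamma_{gv}=O(1)$ for $g\in\cH$ and $\gamma_{fv}=O(\|C\|)$ for $f\in\cF$. Hence $\|D\|=O(\|C\|)=O(\lambda_{\max}(V))$. Take $\tau=\lambda_{\max}(V)$ and $\eta=\varepsilon+\tau^{-1}D^Tz_\cF$. The map $z\mapsto(z_\cI,z_\cF,\eta)$ is unit triangular with bounded entries, so it and its inverse are uniformly bounded. In the coordinates $(x_0,x_N,\eta)$, the form $J=V+\tau\|\eta\|^2$ has the same extreme eigenvalues as $V$. The claim follows.

\end{document}
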